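# On the computation of the Gibbs posterior in a low-rank matrix single index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single index model with a $d\times d$ coefficient matrix of rank $r$, PAC-Bayesian bounds show that a draw from the Gibbs posterior predicts well once the sample size $n$ exceeds $rd$, up to logarithmic factors. We ask whether Markov chain Monte Carlo can deliver this guarantee, and we answer the question for Gaussian design. With the priors and temperature proposed for the model, it cannot. From a random start, every sampler that updates the matrix and the link in turn needs $\exp(cd^2/n)$ steps to improve on a constant predictor, even if its updates are exact. The cause is the prior mass near constant links. We then exclude these links by one linear constraint. For a positive semidefinite matrix and a link with positive average slope, a Metropolis-within-Gibbs sampler now satisfies an oracle inequality after polynomially many steps, for $n$ of order $rd$ up to logarithmic factors. No warm start, eigengap or monotonicity is needed. The proof rests on a second-order inequality that holds for chains which have not mixed.

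## 1 Introduction

We observe $n\ge 3$ independent copies $(X_i,Y_i)$ of a pair satisfying
$$Y=f^\star(\langle X,B^\star\rangle)+\epsilon, \tag{1}$$
where $\langle X,B\rangle=\operatorname{trace}(XB)$. Both the link $f^\star$ and the matrix $B^\star$ are unknown. The matrix has rank $r$ and lies in the set $\mathcal S_1^d$ of symmetric $d\times d$ matrices of unit Frobenius norm. The risk of a pair $(B,f)$ and its empirical version are
$$R(B,f)=\mathbb E\big(Y-f(\langle X,B\rangle)\big)^2,\qquad r_n(B,f)=\frac1n\sum_{i=1}^n\big(Y_i-f(\langle X_i,B\rangle)\big)^2 .$$

Models of this kind are used for brain connectivity data (Weaver et al., 2023). Under Gaussian design, $B^\star$ can be estimated efficiently without estimating the link, provided that the average slope of the link is not zero (Plan et al., 2017; Fan et al., 2023). Mai (2022), building on Alquier and Biau (2013), estimates the two parameters together by one draw from a Gibbs posterior and gives an oracle inequality with a remainder of order $rd/n$, up to logarithmic factors. That work leaves open how the draw is to be produced.

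We show that the answer depends on the prior for the link. If this prior charges the nearly constant functions, standard samplers are trapped for a time $\exp(cd^2/n)$ (Theorem 2.1). This is superpolynomial on essentially the whole range $n\ll d^2$, where low rank is indispensable. If the prior keeps the average slope away from zero, a simple sampler attains the oracle rate in polynomial time (Theorem 2.2). Corollary 2.3 shows both behaviours for two priors that differ by one linear constraint.

The heuristic reason is as follows. For a low-rank matrix, an overlap $m=\langle B,B^\star\rangle$ costs about $dm$ in log prior probability. The link fitted at $B$ has slope of order $m$, so the gain in fit is only about $nm^2$. The difference peaks at $m\asymp d/n$, with height $d^2/n$. There is no such peak for a uniformly distributed vector index, whose cost is also quadratic in $m$. Nor is there one for a link with slope bounded below, whose gain is linear in $m$.

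Earlier guarantees for related samplers are of four kinds.

- Nickl and Wang (2024) and Moitra and Risteski (2020) start the chain near the truth. Bandeira et al. (2022) construct nonlinear regression models in which cold starts fail.
- Zhang et al. (2017) and Li and Erdogdu (2023) treat saddle points, at inverse temperatures that grow polynomially with the dimension.
- Ben Arous et al. (2020), Liu et al. (2024) and Gheissari et al. (2026) analyse uninformative starts in rank-one spiked models.
- Tolbert (2026) treats matrix completion with the convex nuclear norm penalty.

We know of no earlier polynomial-time oracle inequality for a randomly started sampler of a nonconvex posterior of general rank at nearly optimal sample size.

Our lower bound uses the bottleneck method of Jerrum (1992) and Ben Arous et al. (2020). That fitting the link squares the signal is known for gradient flow (Bietti et al., 2023). Our upper bound starts from local stationarity (Balasubramanian et al., 2022; Liu et al., 2024) and from the descent direction of Ge et al. (2017). Test vector fields near saddle points appear in Zhang et al. (2017). The new ingredient is inequality (8), a second-order optimality condition for the law of the chain whose error is only of the order of the number of parameters.

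## 2 Main results

### 2.1 Method

Let $Z$ be a standard normal variable and write $\|f\|^2=\mathbb Ef(Z)^2$. We use $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\mathcal K$ for the Kullback–Leibler divergence. The following assumptions are in force throughout.

**Assumption G.** $X$ is symmetric, and $\langle X,A\rangle\sim\mathcal N(0,\|A\|_F^2)$ for every symmetric matrix $A$.

**Assumption N.** For some $\sigma>0$ and all real $t$, $\mathbb E[e^{t\epsilon}\mid X]\le e^{\sigma^2t^2/2}$.

**Assumption B.** For some $C\ge1$, the link $f^\star$ and all links in the support of the prior are bounded in absolute value by $C$.

Given priors $\mu$ on $\mathcal S_1^d$ and $\nu$ on links, and an inverse temperature $\lambda=\gamma n$, the Gibbs posterior is
$$\mathrm d\hat\rho_\lambda(B,f)\propto e^{-\lambda r_n(B,f)}\,\mathrm d\mu(B)\,\mathrm d\nu(f).$$
We write $\hat\rho_\lambda(\cdot\mid B)$ for the conditional law of the link.

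In Mai (2022), $B$ is positive semidefinite, with Haar eigenvectors and with squared eigenvalues drawn from $\mathrm{Dir}(1/d,\dots,1/d)$. The prior $\nu$ mixes uniform laws on sets of trigonometric polynomials with $M$ terms, with weights proportional to $10^{-M}$. The component $M=1$ is uniform on the constants in $[-C,C]$; our $C$ is called $C+1$ there. For Gaussian noise, the temperature chosen there has $\gamma$ constant and
$$\gamma\le \frac1{72C^2+4\sigma^2}. \tag{2}$$

For the positive result we change both priors, and we need one more assumption.

**Assumption S.** $B^\star$ is positive semidefinite. The link $f^\star$ is twice continuously differentiable, its first two derivatives are bounded by $C$, and $\mathbb E f^{\star\prime}(Z)\ge a$ for a known $a>0$.

*Prior on the link.* Let $\mathcal F$ be a subset of an $M$-dimensional space of three times continuously differentiable functions. We require that every $f\in\mathcal F$ satisfy $\|f^{(j)}\|_\infty\le C$ for $j=0,1,2$, $\|f'''\|_\infty\le Cn$, and
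$$\mathbb Ef'(Z)\ge \frac{am_1}{2},\qquad\text{where } m_1=\frac{a^2}{16C^2}. \tag{3}$$
The prior $\nu$ is any probability measure on $\mathcal F$.

*Prior on the matrix.* Fix a working rank $q\le d$ and put $N=dq$. For $U\in\mathbb R^{d\times q}$, let $\|U\|_4=\|UU^\top\|_F^{1/2}$ be the Schatten 4-norm, and set
$$B(U)=UU^\top/\|UU^\top\|_F .$$
We give $U$ the density proportional to $\exp(-N\|U\|_4^4/4)$ and let $\mu$ be the law of $B(U)$. The posterior of $(U,f)$ then has density proportional to $e^{-H}$ with respect to $\mathrm dU\,\mathrm d\nu(f)$, where
$$H(U,f)=\lambda r_n(B(U),f)+N\|U\|_4^4/4 .$$
Under this law, $\|U\|_4^4$ has the Gamma distribution with shape and rate $N/4$, and it is independent of $(U/\|U\|_4,f)$.

*The sampler.* Draw $U$ from its prior. Given a step size $h$, repeat the following for $t=1,\dots,T$.

1. Rescale $U$ so that $\|U\|_4^4$ equals a fresh draw from the Gamma distribution above. Draw $f\sim\hat\rho_\lambda(\cdot\mid B(U))$. Record $(U_t,f_t)=(U,f)$.
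2. Draw $\omega$ uniformly on the unit Frobenius sphere. Replace $U$ by $U+h\omega$ with Barker's acceptance probability $\alpha=(1+e^{H(U+h\omega,f)-H(U,f)})^{-1}$.

The output is $(\hat B,\hat f)=(B(U_t),f_t)$, with $t$ uniform on $\{1,\dots,T\}$.

### 2.2 Theoretical results

The lower bound holds for every link, including monotone ones, and for every prior $\mu$ that is invariant under orthogonal conjugation. Define
$$Q=\log\int e^{\|B\|_*^2}\mathrm d\mu(B),\qquad \nu_0=\nu\big(\|f-\mathbb EY\|_\infty\le 1/n\big),\qquad m_0=\frac{d}{384\,C^2\lambda\|B^\star\|_{op}} .$$

We call a Markov chain *blockwise* if each transition leaves $\hat\rho_\lambda$ invariant and does one of three things: it changes only $B$, or it changes only $f$, or it moves $B$ by at most $m_0$ in Frobenius norm. The transitions may depend on time and on the data. This covers exact Gibbs updates, Metropolis updates of one block with arbitrary proposals, and reversible jump moves on the link. The chain may also carry auxiliary variables, such as $U$, if they start from their conditional law under the invariant distribution.

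**Theorem 2.1.** *Let $\mu$ be orthogonally invariant and let (2) hold. Start a blockwise chain from $B_0\sim\mu$ and $f_0\sim\hat\rho_\lambda(\cdot\mid B_0)$. With probability at least*
$$1-e^{-n}-\frac{3(T+2)}{\nu_0}\exp\Big(Q+r^2-\frac{d^2}{128\,n\|B^\star\|_{op}^2}\Big)$$
*over the data and the chain, every $t\le T$ satisfies $|\langle B_t,B^\star\rangle|\le m_0$ and*
$$R(B_t,f_t)-R(B^\star,f^\star)\ge(1-m_0^2)\operatorname{Var}f^\star(Z).$$

Here $\operatorname{Var}f^\star(Z)$ is the excess risk of the best constant predictor.

**Corollary 2.1.** *Take Gaussian noise and the priors and temperature of Mai (2022). Fix $r$ and the constants in the assumptions, and let $d\to\infty$ with $d\ll n\ll d^2/\log d$. Then, with probability tending to one, each of the first $\exp(d^2/(200n))$ states of a chain as in Theorem 2.1 has excess risk at least $(1-o(1))\operatorname{Var}f^\star(Z)$.*

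We turn to the positive result. Let $P_mf(z)=\mathbb Ef(mz+\sqrt{1-m^2}\,Z)$. Let $\tau_q$ be the sum of the squared eigenvalues of $B^\star$ other than the $q$ largest, and put
$$\eta_n=\frac{(dq+M)\log n}{n},\qquad \delta_n=\sup_{m_1\le m\le1}\ \inf_{\nu'}\Big\{\int\|f-P_mf^\star\|^2\mathrm d\nu'(f)+\frac{\mathcal K(\nu',\nu)}{n}\Big\},$$
where the infimum is over probability measures. Thus $\delta_n$ is the usual PAC-Bayesian remainder for the link, taken over $f^\star$ and its smoothed versions.

**Theorem 2.2.** *Let Assumption S hold, use the priors and the sampler constructed in Section 2.1, and let $\gamma>0$ be arbitrary. There are an absolute constant $A_0$ and a constant $\Xi$, depending only on $C,\sigma,a,\gamma$, with the following property. If $\eta_n\log n+\delta_n\le1/\Xi$, $h\le n^{-A_0}$ and $T\ge h^{-4}$, then*
$$\mathbb E\|\hat B-B^\star\|_F^2\le\Xi\,(\tau_q+\eta_n),$$
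$$\mathbb E\big[R(\hat B,\hat f)-R(B^\star,f^\star)\big]+\mathbb E\|\hat f-f^\star\|^2\le\Xi\,(\tau_q+\eta_n+\delta_n).$$

The working rank may be smaller or larger than $r$, and the nonzero eigenvalues of $B^\star$ may be arbitrarily small. The value $\gamma=1/(2\sigma^2)$, which gives the ordinary posterior under Gaussian noise, is allowed.

For an explicit rate, suppose that $f^\star$ and its derivatives up to an integer order $k\ge2$ are continuous and bounded by $C_0\ge1$. Let $C$ be a sufficiently large absolute multiple of $C_0$, and set
$$L=\sqrt{2\log n},\qquad J=\big\lceil L\,(n/(L\log n))^{1/(2k+1)}\big\rceil .$$
Let $\mathcal F_0$ be the set of trigonometric polynomials of period $4L$ and degree at most $J$ with $\|f^{(j)}\|_\infty\le C$ for $j=0,1,2$. Let $\mathcal F_+$ be the subset of $\mathcal F_0$ on which (3) holds.

**Corollary 2.2.** *In this setting, let Assumption S hold, take $q=r$, and let $\nu$ be uniform on $\mathcal F_+$. There is a constant $\Xi'$, depending only on $C,\sigma,a,\gamma,k$, such that for $n\ge\Xi' rd\log^2n$ the sampler can be run in a number of arithmetic operations polynomial in $n$ and yields*
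$$\mathbb E\big[R(\hat B,\hat f)-R(B^\star,f^\star)\big]\le\Xi'\Big\{\frac{rd\log n}{n}+\Big(\frac{\log^{3/2}n}{n}\Big)^{\frac{2k}{2k+1}}\Big\}.$$
*The same bound holds for $\mathbb E\|\hat B-B^\star\|_F^2$ and for $\mathbb E\|\hat f-f^\star\|^2$.*

Up to logarithmic factors, this is the rate stated by Mai (2022) for an exact draw.

**Corollary 2.3.** *In the setting of Corollary 2.2, fix $r$ and a value of $\gamma$ satisfying (2). Let $d\to\infty$ with $n\asymp d^{\,b}$, where $1<b<2-1/(k+1)$.*

*(i) If $\nu$ is uniform on $\mathcal F_+$, the sampler reaches expected excess risk $O(d\log n/n)$ in polynomial time.*

*(ii) If $\nu$ is uniform on $\mathcal F_0$, then with probability tending to one the same sampler has excess risk at least $(1-o(1))\operatorname{Var}f^\star(Z)$ during its first $\exp(d^2/(200n))$ iterations, whatever the step size.*

These results have limits. They concern Gaussian design, whereas Mai (2022) considers bounded designs. Theorem 2.2 bounds the error of the output and does not assert convergence in total variation. The exponent $A_0$ is large, and $q$ and $k$ are inputs to the method.

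## 3 Proofs

Write $R^\star=R(B^\star,f^\star)$, $r_n^\star=r_n(B^\star,f^\star)$ and $m=\langle B,B^\star\rangle$. Let $\beta_j$ and $\beta_j^\star$ be the coefficients of $f$ and $f^\star$ in the orthonormal Hermite basis. The operator $P_m$ multiplies the $j$th coefficient by $m^j$. Hence, for $B\in\mathcal S_1^d$,
$$R(B,f)=\mathbb EY^2+\|f\|^2-2\psi_f(m),\qquad \psi_f(m)=\sum_{j\ge0}\beta_j\beta_j^\star m^j. \tag{4}$$
In particular, $R(B,f)-\|f-P_mf^\star\|^2$ does not depend on $f$.

The first lemma is Lemma 6 of Ge et al. (2017).

**Lemma 3.1.** *For $U,W\in\mathbb R^{d\times q}$, there is an orthogonal $q\times q$ matrix $O$ with $\|U-WO\|_4^4\le2\|UU^\top-WW^\top\|_F^2$.*

The second lemma bounds the prior probability of a large overlap.

**Lemma 3.2.** *If $\mu$ is orthogonally invariant and $\theta=d/(12\|B^\star\|_{op})$, then $\int e^{\theta|m|}\mathrm d\mu\le e^{Q+r^2}$.*

**Proof.** Condition on the eigenvalues $b_j$ of $B$. Let $b_i^\star$ be those of $B^\star$, and put $w_{ij}=|b_i^\star b_j|$. Then $|m|\le\sum w_{ij}O_{ij}^2$, where $O$ is Haar distributed.

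Realize $O$ as the polar factor of a $d\times d$ matrix $\Gamma$ with independent standard normal entries. Then $\mathbb E[\Gamma\mid O]=vO$ with $v=\mathbb E\|\Gamma\|_*/d$. Hölder's inequality gives
$$d^2=\mathbb E\|\Gamma\|_F^2\le(\mathbb E\|\Gamma\|_*)^{2/3}(\mathbb E\|\Gamma\|_4^4)^{1/3}.$$
Since $\mathbb E\|\Gamma\|_4^4=d^2(2d+1)$, we get $v^2\ge d/3$. Also $6\theta w_{ij}/d\le1/2$. By Jensen's inequality,
$$\mathbb Ee^{\theta|m|}\le\prod_{i,j}\Big(1-\frac{6\theta w_{ij}}d\Big)^{-1/2}\le\exp\Big(\frac{\|B\|_*\|B^\star\|_*}{2\|B^\star\|_{op}}\Big)\le e^{r\|B\|_*/2}\le e^{\|B\|_*^2+r^2}.$$
Integrating over the eigenvalues finishes the proof. ∎

**Proof of Theorem 2.1.** Put $g=f-\mathbb EY$, $g^\star=f^\star-\mathbb EY$ and
$$\Lambda(B,f)=\gamma\sum_{i=1}^n\big[2(Y_i-\mathbb EY)\,g(\langle X_i,B\rangle)-g(\langle X_i,B\rangle)^2\big].$$
Then $\hat\rho_\lambda\propto e^\Lambda\,\mu\otimes\nu$. Since $g^\star$ is centred, the Hermite expansion gives
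$$\big|\mathbb E\,g^\star(\langle X,B^\star\rangle)g(\langle X,B\rangle)\big|\le|m|\,\|g^\star\|\,\|g\|.$$
Thus $R(B,f)-R^\star\ge(1-m^2)\|g^\star\|^2$, and it suffices to bound the overlap along the chain.

*The mean of $e^\Lambda$.* By Assumption N, each of the $n$ factors of $e^\Lambda$ has conditional mean given $X$ at most $e^x$, where
$$x=2\gamma g^\star g-\gamma(1-2\gamma\sigma^2)g^2 .$$
Here $|x|\le6C\gamma|g|\le1$, so $e^x\le1+x+x^2$. By (2), $(2\sigma^2+36C^2)\gamma\le1/2$. Using $\|g^\star\|\le C$, we obtain
$$\mathbb Ee^{\Lambda(B,f)}\le e^{\Psi},\qquad\Psi=\lambda\big(2C|m|\,\|g\|-\|g\|^2/2\big).$$

*The bottleneck.* Define
$$\mathcal T=\{|m|\le m_0,\ \|g\|\le8Cm_0\},\qquad \mathcal W=\{|m|\le2m_0\ \text{ or }\ \|g\|\le8Cm_0\}\setminus\mathcal T .$$
A blockwise step from $\mathcal T$ ends in $\mathcal T\cup\mathcal W$. Note that $\theta=32\lambda C^2m_0$. A point of $\mathcal W$ falls into one of three cases.

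- If $|m|\le m_0$ and $\|g\|>8Cm_0$, then $\Psi\le-\lambda\|g\|^2/4\le-\theta m_0/2$.
- If $|m|>m_0$ and $\|g\|\le8Cm_0$, then $\Psi\le16\lambda C^2m_0|m|=\theta|m|/2$.
- If $m_0<|m|\le2m_0$, then $\Psi\le2\lambda C^2m^2\le\theta|m|/2$.

In each case $\Psi\le\theta|m|-\theta m_0/2$. Fubini's theorem and Lemma 3.2 give
$$\mathbb E\int_{\mathcal W}e^\Lambda\,\mathrm d\mu\,\mathrm d\nu\le e^{Q+r^2-\theta m_0/2}. \tag{5}$$
By Markov's inequality, the right-hand side also bounds $\mu(|m|>m_0)$.

*The law of the chain.* By Chernoff's bound, $n^{-1}\sum|\epsilon_i|\le2\sigma$ outside an event of probability at most $(2e^{-2})^n\le e^{-n}$. When this inequality holds, $\|g\|_\infty\le1/n$ implies $\Lambda\ge-\gamma(4C+4\sigma+1)\ge-1$. So $\int e^\Lambda\mathrm d\nu\ge\nu_0/3$ for every $B$, and the law of $(B_0,f_0)$ is dominated by the measure $(3/\nu_0)\,e^\Lambda\,\mu\otimes\nu$. This measure is invariant, so it dominates the law of $(B_t,f_t)$ for every $t$.

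If the overlap exceeds $m_0$ in absolute value by time $T$, then either it does so at time $0$, or the chain visits $\mathcal W$ at one of the times $0,\dots,T$. A union bound and (5) give the result, because (2) implies
$$\frac{\theta m_0}{2}=\frac{d^2}{9216\,C^2\lambda\|B^\star\|_{op}^2}\ge\frac{d^2}{128\,n\|B^\star\|_{op}^2}.\qquad∎$$

We now work under the hypotheses of Theorem 2.2. The constant $\Xi$ may change from line to line, and $\eta_n\log n+\delta_n$ is taken as small as needed. The following technical lemma is proved after the theorem.

**Lemma 3.3.** *There is an event $\Omega$ of probability at least $1-\Xi/n$ on which $\max_i\|X_i\|_F\le n$, $\max_i|\epsilon_i|\le4\sigma\sqrt{\log n}$, and the following hold for all $f\in\mathcal F$ and all $A,B\in\mathcal S_1^d$ of rank at most $2q$:*

*(a) $|(r_n-r_n^\star)-(R-R^\star)|\le\Xi\sqrt{\eta_n(R-R^\star)}+\Xi\eta_n$;*

*(b) $|\nabla_B(r_n-R)[A]|\le\Xi\sqrt{\eta_n}$;*

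*(c) $|\nabla_B^2(r_n-R)[A,A]|\le\Xi\sqrt{\eta_n\log n}$.*

*All quantities are evaluated at $(B,f)$.*

From here to the last step of the proof of Theorem 2.2, the data are fixed in $\Omega$. The next lemma is the only place where constraint (3) is used. It shows that the link update always rewards an increase of the overlap.

**Lemma 3.4.** *Put $c_0=m_1a^2/4$. For every positive semidefinite $B\in\mathcal S_1^d$ of rank at most $q$,*
$$\int\psi_f'(m)\,\hat\rho_\lambda(\mathrm df\mid B)\ge c_0,\qquad \int\big(R(B,f)-R^\star\big)\,\hat\rho_\lambda(\mathrm df\mid B)\le\Xi\big(\|B-B^\star\|_F^2+\eta_n+\delta_n\big).$$

**Proof.** The measure $\hat\rho_\lambda(\cdot\mid B)$ minimizes $\int r_n\,\mathrm d\nu'+\mathcal K(\nu',\nu)/\lambda$ over $\nu'$ (Catoni, 2007). Therefore, for every $\nu'$,
$$\int r_n\,\hat\rho_\lambda(\mathrm df\mid B)\le\int r_n\,\mathrm d\nu'+\mathcal K(\nu',\nu)/\lambda. \tag{6}$$
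Lemma 3.3(a) implies $|(r_n-r_n^\star)-(R-R^\star)|\le(R-R^\star)/2+\Xi\eta_n$. Moreover,
$$R(B,f)-R^\star\le2\|f-f^\star\|^2+2C^2\|B-B^\star\|_F^2 .$$
The second claim follows from (6) and the definition of $\delta_n$ at $m=1$.

For the first claim, note that $m\ge0$, since both matrices are positive semidefinite. Let $\bar f$ be the mean of $\hat\rho_\lambda(\cdot\mid B)$, with Hermite coefficients $\beta_j$. By linearity, we must show that $\psi_{\bar f}'(m)\ge c_0$.

Since $R-R^\star\le4C^2$, the bound in Lemma 3.3(a) is at most $\Xi\sqrt{\eta_n}$. Combining (4), (6) and Jensen's inequality,
$$\|\bar f-P_mf^\star\|^2\le2\|P_{\max(m,m_1)}f^\star-P_mf^\star\|^2+\Xi(\delta_n+\sqrt{\eta_n}).$$
We also have $\beta_1^\star=\mathbb Ef^{\star\prime}(Z)\ge a$ and
$$\sum_j j^2\beta_j^{\star2}=\|f^{\star\prime}\|^2+\|f^{\star\prime\prime}\|^2\le4C^2 .$$

If $m\ge m_1$, then $\|\bar f-P_mf^\star\|$ is as small as we wish. By the Cauchy–Schwarz inequality,
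$$\psi'_{\bar f}(m)=\sum_{j\ge1}j\beta_j^{\star2}m^{2j-1}+\sum_{j\ge1}j(\beta_j-m^j\beta_j^\star)\beta_j^\star m^{j-1}\ge m_1a^2-2C\|\bar f-P_mf^\star\|\ge c_0 .$$

If $m<m_1$, then $\|P_{m_1}f^\star-P_mf^\star\|\le Cm_1$, so $\|\bar f-P_mf^\star\|\le2Cm_1$. We bound the term $j=1$ by (3) and split the terms $j\ge2$ as above. This gives
$$\psi'_{\bar f}(m)\ge\beta_1\beta_1^\star-2Cm_1\|\bar f-P_mf^\star\|\ge\frac{m_1a^2}{2}-4C^2m_1^2=c_0.\qquad∎$$

Next we show that the output of the sampler obeys an approximate integration by parts formula. The proof combines local stationarity with the exchangeable pair device of Stein (1986). Let $\mathcal A=\{U:1/2\le\|U\|_4\le2\}$.

**Lemma 3.5.** *Let $w(U,f)\in\mathbb R^{d\times q}$ vanish for $U\notin\mathcal A$ and be twice continuously differentiable in $U$. Suppose that $K\ge1$ bounds $w$, and the first two derivatives in $U$ of both $w$ and $H$, on $\{1/4\le\|U\|_4\le3\}\times\mathcal F$. Put $K_1=\lambda\sup r_n$. If $h\le1/8$, the state $(U,f)$ recorded at the uniformly chosen time satisfies*
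$$\big|\mathbb E[\operatorname{div}w-\langle\nabla H,w\rangle]\big|\le\Xi NK^3\Big(h+\frac1h\sqrt{K_1/T}\Big).$$
*Here derivatives are taken in $U$, and the inner product is the Frobenius one.*

**Proof.** Let $\rho$ be the product of the posterior of $(U,f)$ with the law of $\omega$. Let $\pi_t$ be the product of the law of $(U_t,f_t)$ with the law of $\omega$. Since $U_1$ follows its prior and $f_1$ follows its conditional posterior, $\mathcal K(\pi_1,\rho)\le K_1$.

The map $\iota(U,f,\omega)=(U+h\omega,f,-\omega)$ is an involution that preserves $\mathrm dU\,\mathrm d\nu\,\mathrm d\omega$. Let $\Pi$ be the kernel that applies $\iota$ with probability $\alpha$. It resamples a point $x$ from its conditional law under $\rho$ given the unordered pair $\{x,\iota x\}$. The chain rule for the divergence and the data processing inequality give
$$\mathcal K(\pi_t,\rho)=\mathcal K(\pi_t,\pi_t\Pi)+\mathcal K(\pi_t\Pi,\rho)\ge\mathcal K(\pi_t,\pi_t\Pi)+\mathcal K(\pi_{t+1},\rho).$$
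Sum over $t$ and apply the inequalities of Pinsker and Jensen. The total variation distance between $\pi_t$ and $\pi_t\Pi$, averaged over $t\le T$, is then at most $\sqrt{K_1/T}$.

Put $F=\langle w(U,f)+w(U+h\omega,f),\omega\rangle$. Then $F\circ\iota=-F$, so $F-\Pi F=2\alpha F$. Since $|F|\le2K$, it follows that
$$|\mathbb E[\alpha F]|\le2K\sqrt{K_1/T}.$$
The function $F$ vanishes unless $U$ is within distance $h$ of $\mathcal A$. There, Taylor expansion gives
$$\alpha=\tfrac12-\tfrac h4\langle\nabla H,\omega\rangle+O(K^2h^2),\qquad F=2\langle w,\omega\rangle+h\langle(\nabla w)\omega,\omega\rangle+O(Kh^2).$$
The direction $\omega$ is centred with covariance $I/N$. Hence the average of $\alpha F$ over $\omega$ equals
$$\frac h{2N}\big(\operatorname{div}w-\langle\nabla H,w\rangle\big)+O(K^3h^2),$$
and the lemma follows. ∎

We shall test the chain along a segment from $U$ to a factor of the truth. The nearest factor is a discontinuous function of $U$, so we select the factor from an auxiliary point $y$, which will later be a noisy copy of $U$.

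Let $\bar B$ be the best rank-$q$ approximation of $B^\star$, rescaled to unit norm. Then $\|\bar B-B^\star\|_F^2=2(1-\sqrt{1-\tau_q})\le2\tau_q$. For $y\in\mathbb R^{d\times q}$, let $\varrho(y)$ be the point of $[1/2,2]$ nearest to $\|y\|_4$. Let $V=V(y)$ be a measurable minimizer of $\|y-V\|_4$ subject to $VV^\top=\varrho(y)^2\bar B$.

For fixed $y$ and a function $F$ of $U$, let $\dot F$ and $\ddot F$ be the first two derivatives of $t\mapsto F(U+t(V-U))$ at $t=0$. These are again functions of $U$. Applying the dot to $\dot F$ gives $\ddot F-\dot F$. Below, $B=B(U)$ and $m=\langle B(U),B^\star\rangle$.

**Lemma 3.6.** *Fix $y$. There is a function $\kappa_0$, smooth in $U\neq0$, such that the following hold for $U\in\mathcal A$, with $\ell=\|B-\bar B\|_F$ and $\zeta=\|y-U\|_4$:*

*(i) $|\kappa_0|+|\dot\kappa_0|+\|\dot B\|_F+\|\ddot B\|_F\le\Xi$;*

*(ii) $\|\dot B\|_F+\|\ddot B\|_F+\|V-U\|_4^2\le\Xi(\ell+\zeta^2)$;*

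*(iii) $\ddot m+\kappa_0\dot m\ge\ell^2/8-\Xi(\zeta^4+\tau_q)$.*

**Proof.** Put $\Delta=V-U$, $s=\|U\|_4^2$ and $c=\varrho(y)^2/s\le16$. Define
$$D=(U\Delta^\top+\Delta U^\top)/s,\qquad E=\Delta\Delta^\top/s,\qquad p=\langle B,D\rangle .$$
Then $(U+t\Delta)(U+t\Delta)^\top=s(B+tD+t^2E)$, and $t=1$ gives $D+E=c\bar B-B$. Since $\|\Delta\|_4\le4$, Hölder's inequality bounds $\|D\|_F$ and $\|E\|_F$ by absolute constants.

Write $A^\perp=A-\langle A,B\rangle B$. Differentiation gives
$$\dot s=sp,\qquad\ddot s=s\big(\|D^\perp\|_F^2+2\langle B,E\rangle\big),$$
$$\dot B=D^\perp,\qquad\ddot B=2E^\perp-\|D^\perp\|_F^2B-2pD^\perp .$$
Let $u=\langle B,\bar B\rangle\in[0,1]$, so that $\ell^2=2(1-u)$ and $\|\bar B^\perp\|_F^2=1-u^2\le\ell^2$. Set
$$\kappa_0=2(1+uc+p).$$
Since $\dot c=-cp$ and $\dot p=\ddot s/s-p^2-p$, part (i) follows.

We have $D^\perp+E^\perp=c\bar B^\perp$ and $\dot u=\langle\bar B^\perp,D^\perp\rangle$. Therefore
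$$\langle\bar B^\perp,E^\perp\rangle=c(1-u^2)-\dot u,\qquad\|D^\perp\|_F^2=\|E^\perp\|_F^2-c^2(1-u^2)+2c\dot u .$$
Substituting in $\ddot u=\langle\bar B,\ddot B\rangle$ yields the identity
$$\ddot u+\kappa_0\dot u=(2c+uc^2)(1-u^2)-u\|E^\perp\|_F^2. \tag{7}$$

By Lemma 3.1, there is $V_0$ with $V_0V_0^\top=s\bar B$ and $\|U-V_0\|_4^4\le2s^2\ell^2$. We have $|\varrho(y)-\sqrt s|\le\zeta$. Hence $|c-1|\le10\zeta$, and $\sqrt c\,V_0$ is a competitor in the definition of $V(y)$ that lies within $\zeta$ of $V_0$. It follows that
$$\|\Delta\|_4\le\zeta+\|y-\sqrt c\,V_0\|_4\le3\zeta+\|U-V_0\|_4 .$$
Consequently,
$$\|E\|_F^2=\|\Delta\|_4^4/s^2\le\big((4(1-u))^{1/4}+6\zeta\big)^4\le5(1-u)+\Xi\zeta^4 .$$
Together with $D^\perp=c\bar B^\perp-E^\perp$, this proves (ii).

Finally, $(2+u)(1+u)-5u=1+(1-u)^2\ge1$. So (7) gives
$$\ddot u+\kappa_0\dot u\ge(1-u)(1-\Xi\zeta)-\Xi\zeta^4\ge\ell^2/4-\Xi\zeta^4,$$
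where the last step uses that $\Xi\zeta$ is at most $1/2$ plus a constant multiple of $\zeta^4$. By (i) and (ii), replacing $u$ by $m$ changes the left-hand side by at most $\Xi(\ell+\zeta^2)\sqrt{\tau_q}$. Young's inequality then gives (iii). ∎

**Proof of Theorem 2.2.** Let $(U,f)$ be the state recorded at the random time. Let $\xi$ be an independent $d\times q$ matrix of standard normal entries, and set
$$y=U+\varsigma\xi,\qquad\varsigma=(nd)^{-1/4}.$$
Then $\mathbb E\zeta^4=\varsigma^4dq(d+q+1)\le3N/n$. Define
$$\kappa=\kappa_0+C^2\dot m/c_0,\qquad\mathcal DF=\ddot F+\kappa\dot F,\qquad H_y=H+\frac{\|U-y\|_F^2}{2\varsigma^2}.$$
By Lemma 3.6(i), $\kappa$ and $\dot\kappa$ are bounded by $\Xi$ on $\mathcal A$. Let $\chi\in[0,1]$ be a fixed smooth function of $\|U\|_4$ that vanishes outside $\mathcal A$ and equals one when $2/3\le\|U\|_4\le3/2$. Then $|\dot\chi|\le\Xi$.

*Step 1: a second-order inequality.* We claim that
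$$\mathbb E\big[\chi^2\,\mathcal DH_y\big]\ge-\Xi N. \tag{8}$$
Put $S=\dot H_y+N$ and $\Phi=\chi^2(S-1-\kappa)$. With $\phi$ the density of $\varsigma\xi$, define
$$w(U,f)=\int\Phi\,\big(V(y)-U\big)\,\phi(y-U)\,\mathrm dy .$$

The factor multiplying $\phi(y-U)$ is affine in $y-U$. Its coefficients are built from $V(y)$, $U$, $\chi$, $\kappa$, $\nabla H$ and $\varsigma^{-2}$. On $\Omega$, the first three derivatives of $H$ are polynomially bounded in $n$ on $\{1/4\le\|U\|_4\le3\}$, uniformly over $\mathcal F$. The same is true of the derivatives of $\kappa$, by its explicit formula. Also $N\le n$ and $\varsigma^{-2}\le n$.

We may therefore differentiate under the integral, and no derivative falls on $V(y)$. Lemma 3.5 applies with $K$ and $K_1$ bounded by $\Xi$ times an absolute power of $n$. Since $h^{-1}T^{-1/2}\le h\le n^{-A_0}$, its bound is at most $\Xi$ when $A_0$ is large enough.

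The divergence of $U\mapsto V-U$ is $-N$, so
$$\operatorname{div}w-\langle\nabla H,w\rangle=\int(\dot\Phi-\Phi S)\,\phi(y-U)\,\mathrm dy .$$
Hence $\mathbb E[\dot\Phi-\Phi S]\ge-\Xi$. Using $\dot S=\ddot H_y-\dot H_y$ and completing a square,
$$\dot\Phi-\Phi S=\chi^2\big[\mathcal DH_y+(1+\kappa)N-\dot\kappa\big]-(\chi S-\dot\chi)^2+\dot\chi^2-2(1+\kappa)\chi\dot\chi .$$
Dropping the nonpositive term $-(\chi S-\dot\chi)^2$ proves (8).

*Step 2: an upper bound for $\mathcal DH_y$ on $\mathcal A$.* We treat the four terms of
$$H_y=\lambda R+\lambda(r_n-R)+\frac N4\|U\|_4^4+\frac{\|U-y\|_F^2}{2\varsigma^2}.$$

For the first term, (4) gives
$$\mathcal DR=-2\psi_f'(m)\,(\ddot m+\kappa_0\dot m)-2\big(C^2\psi_f'(m)/c_0+\psi_f''(m)\big)\dot m^2 .$$
By the Cauchy–Schwarz inequality, $|\psi_f'|\le\|f'\|\|f^{\star\prime}\|\le C^2$ and $|\psi_f''|\le\|f''\|\|f^{\star\prime\prime}\|\le C^2$. Given $(U,y)$, the link has law $\hat\rho_\lambda(\cdot\mid B)$. By Lemma 3.4, the conditional mean of $\psi_f'(m)$ lies in $[c_0,C^2]$. The term in $\dot m^2$ therefore has nonpositive conditional mean, and Lemma 3.6(iii) gives
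$$\mathbb E[\mathcal DR\mid U,y]\le-c_0\ell^2/4+\Xi(\zeta^4+\tau_q).$$

For the second term, the chain rule gives
$$\mathcal D(r_n-R)=\nabla_B^2(r_n-R)[\dot B,\dot B]+\nabla_B(r_n-R)[\ddot B+\kappa\dot B].$$
Both directions have their range in the span of the columns of $U$ and $V$, so their rank is at most $2q$. Lemmas 3.3 and 3.6(ii) yield
$$\mathcal D(r_n-R)\le\Xi\sqrt{\eta_n\log n}\,(\ell^2+\zeta^4)+\Xi\sqrt{\eta_n}\,(\ell+\zeta^2).$$

The third term equals $Ns^2/4$. It contributes at most $\Xi N$, because $s$, $\dot s$ and $\ddot s$ are bounded.

For the fourth term, we use $\|\Delta\|_F^2\le\sqrt q\,\|\Delta\|_4^2$ and Lemma 3.6(ii). Its contribution is
$$\frac{\|\Delta\|_F^2}{\varsigma^2}-\frac{\kappa\langle\xi,\Delta\rangle}{\varsigma}\le\Xi\Big(\frac{\|\Delta\|_F^2}{\varsigma^2}+\|\xi\|_F^2\Big)\le\Xi\sqrt{nN}\,(\ell+\zeta^2)+\Xi\|\xi\|_F^2 .$$

*Step 3: conclusion.* Insert these four bounds in (8). We have $\mathbb E\|\xi\|_F^2=N\le n\eta_n$ and $\mathbb E\zeta^4\le3\eta_n$. Since $\eta_n\log n$ is small, Young's inequality gives
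$$\frac{c_0\lambda}{8}\,\mathbb E[\chi^2\ell^2]\le\Xi n(\tau_q+\eta_n).$$
The norm $\|U\|_4$ was freshly drawn, so $\chi$ is independent of $\ell$. Moreover, $\mathbb E\chi^2$ is positive for each $N$ and tends to one as $N\to\infty$, so it is bounded below by an absolute constant. Hence $\mathbb E\ell^2\le\Xi(\tau_q+\eta_n)$, and the same bound holds for $\mathbb E\|\hat B-B^\star\|_F^2$.

The risk bound now follows from Lemma 3.4. The bound for the link follows from
$$\|f-f^\star\|^2\le2(R(B,f)-R^\star)+2C^2\|B-B^\star\|_F^2 .$$
All three losses are bounded, so the complement of $\Omega$ adds at most $\Xi/n$ to their expectations. ∎

**Proof of Lemma 3.3.** The bounds on $X_i$ and $\epsilon_i$ follow from Gaussian and sub-Gaussian tail bounds, since $n$ exceeds a large multiple of $d\log^2n$.

The unit-norm $d\times d$ matrices of rank at most $j$ have an $\varepsilon$-net of size $(9/\varepsilon)^{(2d+1)j}$ (Candès and Plan, 2011, Lemma 3.1). In the norm $\max_{j\le2}\|f^{(j)}\|_\infty$, the set $\mathcal F$ has an $\varepsilon$-net of size $(3C/\varepsilon)^M$. So the triples $(A,B,f)$ have an $n^{-10}$-net whose cardinality has logarithm at most $\Xi n\eta_n$. At each point of this net we apply Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10).

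For (a), the summands are $v^2-2\epsilon v$, where $v=f(\langle X,B\rangle)-f^\star(\langle X,B^\star\rangle)$. For $j\ge2$, their $j$th absolute moments are at most $j!\,\Xi^j(R-R^\star)$.

For (b), the summands are $2(f-Y)f'\langle X,A\rangle$, with $f$ and its derivatives evaluated at $\langle X,B\rangle$. They are sub-exponential with norm at most $\Xi$.

For (c), the summands are $2[f'^2+(f-Y)f'']\langle X,A\rangle^2$. Replace $\epsilon$ by $\epsilon\mathbf 1\{|\epsilon|\le4\sigma\sqrt{\log n}\}$. This leaves the sample unchanged on the event above and changes the mean by at most $\Xi/n$. The new summands are sub-exponential with norm at most $\Xi\sqrt{\log n}$.

A union bound gives (a)–(c) on the net. Their left-hand sides, and $\sqrt{R-R^\star}$, are $\Xi n^5$-Lipschitz in $(A,B,f)$ on the same event. The bounds therefore extend to all triples. ∎

**Proof of Corollary 2.1.** The component $M=1$ of the link prior gives $\nu_0\ge1/(20Cn)$.

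To bound $Q$, write the squared eigenvalues as $G_j/G$, where the $G_j$ are independent Gamma variables of shape $1/d$ and $G=\sum_jG_j$. The variable $G$ is standard exponential and is independent of the ratios. For $x\ge0$,
$$\mathbb Ee^{2x\sqrt G}\ge e^{2x^2}\,\mathbb P(G\ge x^2)=e^{x^2}.$$
Since $\sqrt G\,\|B\|_*=\sum_j\sqrt{G_j}$, we get
$$e^Q\le\big(\mathbb Ee^{2\sqrt{G_1}}\big)^d\le\Big(1+\frac2d\int_0^\infty(e^{2\sqrt x}-1)\,\frac{1+x}{x}\,e^{-x}\,\mathrm dx\Big)^d .$$
Here we used $\Gamma(1/d)\ge d/2$ and $x^{1/d}\le1+x$. The integral is finite, so $Q$ is bounded by an absolute constant. Finally, $m_0=O(d/n)\to0$ and $d^2/n\gg\log n$, so Theorem 2.1 gives the claim. ∎

**Proof of Corollary 2.2.** Here $M=2J+1$. Bernstein's inequality for trigonometric polynomials gives $\|f'''\|_\infty\le C\pi J/(2L)\le Cn$ on $\mathcal F_0$.

Let $m\in[m_1,1]$. The function $P_mf^\star$ obeys the same derivative bounds as $f^\star$, and its average slope is at least $am_1$. Multiply it by $\varphi(\cdot/L)$, where $\varphi$ is a fixed smooth function that equals one on $[-1,1]$ and is supported in $(-2,2)$. Extend the product with period $4L$, and let $f_m$ be its de la Vallée Poussin mean of degree at most $J$.

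This mean commutes with differentiation and has operator norm at most $3$ in the supremum norm. Its uniform error on a function $g$ is $O((L/J)^k\|g^{(k)}\|_\infty)$ (DeVore and Lorentz, 1993). Hence $\|f_m^{(j)}\|_\infty\le C$ for $j\le2$, and
$$\|f_m-P_mf^\star\|^2\le\Xi'\big((L/J)^{2k}+\mathbb P(|Z|>L)\big)\le\Xi'\big((L/J)^{2k}+1/n\big).$$
The average slope $\mathbb Ef'(Z)=\mathbb E[Zf(Z)]$ is continuous in $\|\cdot\|$, so $f_m\in\mathcal F_+$ for large $n$.

Take $\nu'$ uniform on $f_m+(\mathcal F_+-f_m)/n$, which is a subset of $\mathcal F_+$ by convexity. Then $\mathcal K(\nu',\nu)=M\log n$, and so
$$\delta_n\le\Xi'\big((L/J)^{2k}+J\log n/n\big).$$
Theorem 2.2 with $h=n^{-A_0}$ and $T=\lceil h^{-4}\rceil$, together with the choice of $J$, gives the stated rate.

It remains to implement the draws. In the coefficients of $f$, the law $\hat\rho_\lambda(\cdot\mid B)$ is log-concave on the convex body $\mathcal F_+$, and on $\Omega$ its log-density has polynomially bounded oscillation. The body has bounded diameter. It contains a ball of inverse polynomial radius around $z\mapsto(C/4)\sin(z z_0)$, where $z_0$ is the available frequency nearest to one. Membership reduces to sign conditions on univariate polynomials and one linear inequality.

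Such a law can be sampled to total variation error $1/(nT)$ in polynomial time (Lovász and Vempala, 2007), and so can the log-concave prior of $U$. These errors change the expected losses by $O(1/n)$. ∎

**Proof of Corollary 2.3.** Part (i) follows from Corollary 2.2, whose first term dominates in this range.

For (ii), the sampler is a blockwise chain with auxiliary variable $U$. After its first link update, it has the initial law required in Theorem 2.1. The prior $\mu$ is orthogonally invariant, and $Q\le r$ because $\|B\|_*^2\le r$. Shrinking $\mathcal F_0$ about the constant $\mathbb EY$ by the factor $1/(2Cn)$ shows that $\nu_0\ge(2Cn)^{-M}$. The condition $b<2-1/(k+1)$ is equivalent to $b/(2k+1)<2-b$, so $M\log n=o(d^2/n)$. Since $m_0\to0$, Theorem 2.1 gives the claim. ∎

## References

Alquier, P. and Biau, G. (2013). Sparse single-index model. *J. Mach. Learn. Res.* 14, 243–280.

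Balasubramanian, K., Chewi, S., Erdogdu, M. A., Salim, A. and Zhang, M. (2022). Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. arXiv:2202.05214.

Bandeira, A. S., Maillard, A., Nickl, R. and Wang, S. (2022). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001.

Ben Arous, G., Gheissari, R. and Jagannath, A. (2020). Algorithmic thresholds for tensor PCA. *Ann. Probab.* 48, 2052–2087.

Bietti, A., Bruna, J. and Pillaud-Vivien, L. (2023). On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57, 2342–2359.

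Catoni, O. (2007). *PAC-Bayesian Supervised Classification.* IMS Lecture Notes–Monograph Series 56.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer.

Fan, J., Yang, Z. and Yu, M. (2023). Understanding implicit regularization in over-parameterized single index model. *J. Amer. Statist. Assoc.* 118.

Ge, R., Jin, C. and Zheng, Y. (2017). No spurious local minima in nonconvex low rank problems: a unified geometric analysis. arXiv:1704.00708.

Gheissari, R., Grant, C. and Yu, T. (2026). Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008.

Jerrum, M. (1992). Large cliques elude the Metropolis process. *Random Structures Algorithms* 3, 347–359.

Li, M. B. and Erdogdu, M. A. (2023). Riemannian Langevin algorithm for solving semidefinite programs. *Bernoulli* 29.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

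Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.

Mai, T. T. (2022). On a low-rank matrix single index model. arXiv:2210.08851.

Moitra, A. and Risteski, A. (2020). Fast convergence for Langevin diffusion with manifold structure. arXiv:2002.05576.

Nickl, R. and Wang, S. (2024). On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.* 26.

Plan, Y., Vershynin, R. and Yudovina, E. (2017). High-dimensional estimation with geometric constraints. *Inf. Inference* 6, 1–40.

Stein, C. (1986). *Approximate Computation of Expectations.* IMS Lecture Notes–Monograph Series 7.

Tolbert, C. (2026). Nuclear norm-regularized Bayesian matrix completion. arXiv:2609.30078.

Weaver, C., Xiao, L. and Lindquist, M. A. (2023). Single-index models with functional connectivity network predictors. *Biostatistics* 24.

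Zhang, Y., Liang, P. and Charikar, M. (2017). A hitting time analysis of stochastic gradient Langevin dynamics. arXiv:1702.05575.
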